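\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathbb{T}}

\title{Optimal Groups for Two-Stage Testing of Completed Outbreaks\\ on Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to split a population into disjoint groups for two-stage testing when an infection spreads on a stochastic block model. The communities are known, the edges are not, and edges are at least as likely within communities as between them. Bertolotti and Jadbabaie showed that after one generation of spread, grouping by community uses no more tests on average than Dorfman testing. We prove that it is exactly optimal among all groupings with the same group size, provided the communities are identical and one of the group size and the community size divides the other. This holds in their model, and also when the outbreak runs to completion from one random seed or from independent seeds. It holds for every population size and transmission probability. We also extend their comparison with Dorfman testing to completed outbreaks from one seed. For $K$ communities of any sizes and any prescribed group sizes, some optimal grouping mixes communities in at most $K-1$ groups. The proofs rest on a new convexity inequality for the distribution of the infected set.
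\end{abstract}

\section{Introduction}

In two-stage group testing, the samples of a population are pooled into groups, each group is tested once, and the members of positive groups are then tested one by one. The cost depends on how the infected individuals fall among the groups. Suppose four people out of $N=100$ are infected and groups have size $n=10$. Screening takes 20 tests if the four share a group, and 50 tests if they lie in four different groups.

The procedure goes back to Dorfman \cite{dorfman}, who assumed independent infections with a common probability. Under that assumption it does not matter who is grouped with whom. For a contagious disease it does. Bertolotti and Jadbabaie \cite{bj} proposed \emph{network grouping}, which pools members of the same community. They analyzed it on a stochastic block model in which one seed infects some of its neighbors and the spread then stops. Their main theorem places the expected number of tests between the cost of Dorfman testing and the cost of an oracle that knows who is infected.

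That theorem leaves two questions open. The oracle bound is usually out of reach, so the theorem does not say whether a different grouping could do better. It also does not cover an epidemic in which the people infected by the seed go on to infect others. In such an epidemic every community affects every other, and the independence used in the analysis of \cite{bj} is lost.

We address both questions. Suppose the communities are identical and one of the group size and the community size divides the other. We prove that network grouping minimizes the expected number of tests among all groupings of that size which are chosen without seeing the edges or the infections. This holds after the first generation from one seed, and at the end of an outbreak started by one seed or by independent seeds. There is no large-population or low-prevalence approximation. Apart from degenerate parameter values, no other grouping is optimal.

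The main step is an inequality for the probability that the outbreak infects exactly a given set. With the total number of cases fixed, this probability is convex as cases are moved from one community to another. The inequality needs no symmetry between communities, so it also gives results for unequal communities, unequal groups, and imperfect tests.

Optimal groupings were previously known for independent infections with unequal risks \cite{hwang} and for fully exchangeable infections \cite{landolfi}. A distributionally robust version has been studied for mutually independent clusters \cite{dro}. Lendle et al.\ \cite{lendle}, Lin et al.\ \cite{lin}, and Wan et al.\ \cite{wan} show benefits of correlated pools over independent or random pools, which is a comparison with one alternative. For epidemics on a given network, Silva and Singh \cite{silva} show that finding the best grouping is computationally hard, and they and Sewell \cite{sewell} propose heuristics. Other work uses network structure in adaptive or overlapping designs \cite{ahn,niko,li}, which we do not consider. To our knowledge, exact optimality of grouping by community has not been proved before for an epidemic that spreads to completion within and between communities.

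\section{Setup}

This section defines the testing procedure and recalls the two benchmarks of \cite{bj}. A \emph{grouping} $\cP$ is a partition of the $N$ individuals. Let $I$ be the set of infected individuals. A group is positive if it meets $I$. If all groups have size $n$ and $G$ of them are positive, the number of tests is
\begin{align}
T_{\cP}=\frac Nn+nG .
\end{align}

In the Dorfman benchmark, one individual is infected for certain and each of the others is infected independently with probability $v$. Its expected cost is
\begin{align}
\E[T_D]=\frac Nn+n\left[1+\left(\frac Nn-1\right)\bigl(1-(1-v)^n\bigr)\right].
\label{TD}
\end{align}
The oracle benchmark packs $1+(N-1)v$ infected individuals into as few groups as possible:
\begin{align}
T_{LB}=\frac Nn+\max\bigl(n,\;1+(N-1)v\bigr).
\end{align}
Our benchmark is $\min_{\cP}\E[T_{\cP}]$, the least cost that a grouping can actually achieve. A grouping may depend on the community labels and on all model parameters. It may not depend on the realized edges, seeds, or infections. Choosing a grouping at random cannot improve on this minimum.

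\section{Model}

The population consists of communities $C_1,\dots,C_K$ of sizes $m_1,\dots,m_K$. Edges are present independently, with probability $p_i$ inside $C_i$ and probability $q$ between communities. Throughout, $0\le q\le p_i\le1$ for all $i$, and $\alpha\in[0,1]$ is the transmission probability. We consider three epidemics.
\begin{itemize}
\item[(E1)] \emph{First generation.} One uniformly random seed infects each neighbor independently with probability $\alpha$, and the spread stops. This is the model of \cite{bj}.
\item[(E2)] \emph{Completed outbreak from one seed.} There is one uniformly random seed. Every infected node makes one attempt to infect each uninfected neighbor, and attempts succeed independently with probability $\alpha$. The process runs until no attempts remain.
\item[(E3)] \emph{Completed outbreak from independent seeds.} Each node is a seed independently with probability $\varepsilon\in(0,1)$. The infection then spreads as in (E2).
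\end{itemize}
The spread in (E2) and (E3) is the Reed--Frost, or independent cascade, process. In each model, $I$ is the set of all nodes ever infected.

We call a grouping a \emph{network grouping} if every group lies inside one community, or if every group is a union of communities. Our main theorem uses the following assumption. Its divisibility conditions are those under which the formula for network grouping in \cite{bj} is exact.

\begin{assumption}\label{ass}
All communities have size $m$, with $1<m<N$, and the same edge probability $p\ge q$. The group size $n$ divides $N$, and either $n$ divides $m$ or $m$ divides $n$.
\end{assumption}

Under assumption \ref{ass}, the number of tests has the same distribution for all network groupings with groups of size $n$. We denote it by $T_{NG}$.

\section{Results}

We first state the optimality of network grouping. We then give the inequality behind it and its consequences for more general populations.

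\begin{theorem}\label{main}
Let assumption \ref{ass} hold, and let $\cP$ range over all groupings with groups of size $n$.
\begin{itemize}
\item[(a)] In each of (E1), (E2), and (E3),
\begin{align}
\E[T_{NG}]=\min_{\cP}\E[T_{\cP}].
\label{opt}
\end{align}
If $q\alpha<p\alpha<1$, only network groupings attain the minimum. Equation \ref{opt} also holds conditionally on $|I|=s$, for every $s$ of positive probability.
\item[(b)] In (E1) and (E2), with $v$ defined by $\E|I|=1+(N-1)v$,
\begin{align}
T_{LB}\le\min_{\cP}\E[T_{\cP}]=\E[T_{NG}]\le\E[T_D].
\end{align}
\item[(c)] In (E1), $\Prob(T_{NG}>t)\le\Prob(T_{\cP}>t)$ for every $\cP$ and every $t$.
\end{itemize}
\end{theorem}

Appendix A.6 contains the proof. The two outer inequalities in (b) for model (E1) are those of \cite{bj}. To see what part (a) adds even in that model, take their example $N=1000$, $n=10$, $v=0.05$, for which $T_{LB}\approx151$ and $\E[T_D]\approx507$. With $m=100$, $p\alpha=0.3$, and $q\alpha=0.0225$, their formula gives $\E[T_{NG}]\approx381$. Their lower bound leaves room to save another 230 tests. Theorem \ref{main} shows that no regrouping into groups of ten saves any.

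Part (a) follows from a comparison of individual outcomes of the epidemic. Write $B+u+w$ for $B\cup\{u,w\}$.

\begin{theorem}\label{exchange}
Let the sizes $m_i$ and the probabilities $p_i\ge q$ be arbitrary. Let $u,u'\in C_i$ and $w,w'\in C_j$ be four distinct nodes with $i\ne j$, and let $B$ be any set of other nodes. In (E2) and (E3),
\begin{align}
\Prob(I=B+u+u')\,\Prob(I=B+w+w')\ge\Prob(I=B+u+w)^2 .
\label{mult}
\end{align}
In each of (E1), (E2), and (E3),
\begin{align}
\Prob(I=B+u+u')+\Prob(I=B+w+w')\ge2\,\Prob(I=B+u+w).
\label{add}
\end{align}
\end{theorem}

The proof occupies appendices A.1 to A.4. We cut the infected set into pieces that are connected within communities, and write the probability that these pieces join up as an integral over points on a circle. In this representation, adding two nodes to $B$ is described by a positive semidefinite kernel. Equation \ref{mult} then follows from the Cauchy--Schwarz inequality.

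Theorem \ref{exchange} also applies when sizes do not match. The \emph{incidence graph} of a grouping is the bipartite graph that joins a community to a group whenever they share a member.

\begin{theorem}\label{forest}
Consider (E1), (E2), or (E3), with arbitrary $m_i$ and $p_i\ge q$. Fix positive group sizes $n_1,\dots,n_g$ with sum $N$, and concave functions $c_\ell:\{0,\dots,n_\ell\}\to\mathbb R$. Among groupings $(P_1,\dots,P_g)$ with $|P_\ell|=n_\ell$, the expected cost
\begin{align}
\E\sum_{\ell=1}^g c_\ell\bigl(|I\cap P_\ell|\bigr)
\end{align}
is minimized by one whose incidence graph is a forest. In that grouping, at most $K-1$ groups meet more than one community. Moreover:
\begin{itemize}
\item[(a)] If all groups have the same cost function and the same size $n$, and $n$ divides every $m_i$, then every network grouping is optimal.
\item[(b)] If all communities have size $m$, and $m$ divides every $n_\ell$, then some optimal grouping splits no community.
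\end{itemize}
The same statements hold conditionally on $|I|=s$, for every $s$ of positive probability.
\end{theorem}

The proof is in appendix A.5. Perfect tests correspond to $c_\ell(k)=1+n_\ell\mathbf 1\{k\ge1\}$. If a group with $k$ infected members tests positive with probability $\psi(k)$, its cost is $1+n_\ell\psi(k)$. Theorem \ref{forest} therefore covers every concave dilution curve $\psi$. This includes a constant sensitivity combined with a smaller false positive rate.

We can also let the group sizes vary freely. For identical communities, let $t_k$ be the expected number of tests spent on a group made of $\lfloor k/m\rfloor$ whole communities and $k\bmod m$ members of one more. Here a group of one is not retested, so $t_1=1$.

\begin{corollary}\label{sizes}
Consider (E1), (E2), or (E3), with all $m_i=m$ and all $p_i=p\ge q$. Every grouping, with any group sizes, uses at least $N\min_{1\le k\le N}t_k/k$ tests in expectation. If this minimum is attained at a size $n$ that satisfies assumption \ref{ass}, then network grouping with groups of size $n$ is optimal among all partitions of the population.
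\end{corollary}

Some questions remain. We do not prove optimality for an outbreak stopped after an intermediate number of generations. Equation \ref{add} can fail after two generations (appendix A.7), so that case needs a different argument. In (E1), \cite{bj} also shows that $\E[T_{NG}]$ increases with $q$ when $\alpha$ is adjusted to keep the prevalence fixed, and we do not extend this to completed outbreaks. Finally, when the divisibility conditions fail, theorem \ref{forest} does not say which forest is best.

\appendix
\section{Appendix}

\subsection*{A.1 Derivation of the distribution of the infected set}

Put $a_i=p_i\alpha$ and $b=q\alpha$. Each edge carries at most one attempt at infection, so we may toss one coin per edge in advance. Call a pair of nodes \emph{open} if it is an edge and its coin succeeds. Pairs are open independently, with probability $a_i$ inside $C_i$ and $b$ between communities. In (E1), $I$ consists of the seed and its open neighbors. In (E2) and (E3), $I$ is the union of the open components that contain a seed.

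Each probability $\Prob(I=A)$ is a polynomial in $a_1,\dots,a_K,b$. By continuity, it suffices to prove theorem \ref{exchange} when $0<b<a_i<1$ for all $i$. We assume this in A.1 to A.4. Define $\mu>0$ and $y_i>1$ by
\[
e^{-\mu}=1-b,\qquad y_i=\frac{1-b}{1-a_i}.
\]
As in epidemics with two levels of mixing \cite{bms}, the open graph is the union of two independent layers. The \emph{global} layer contains each pair of nodes with probability $b$. The \emph{local} layer contains each pair inside $C_i$ with probability $1-1/y_i$.

We need one quantity for each layer. Let $\gamma_y(k)$ be the sum of $(y-1)^{\#\text{edges}}$ over all connected graphs on $k$ labeled vertices. On $x$ nodes of $C_i$, the components of the local layer form a given partition with probability $y_i^{-\binom x2}\prod_D\gamma_{y_i}(|D|)$, where $D$ runs over the parts. For positive real weights $k_1,\dots,k_r$, let $\Gamma(k_1,\dots,k_r)$ be the probability that the graph on $\{1,\dots,r\}$ is connected when each pair $j,l$ is joined independently with probability $1-e^{-\mu k_jk_l}$.

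Let $A$ be a nonempty set of nodes, with $s=|A|$ and $x_i=|A\cap C_i|$. Let $\Pi(A)$ be the set of partitions of $A$ in which each part $D$ lies inside one community $C_{i(D)}$. We call the parts \emph{pieces}. No open pair leaves $A$ with probability $e^{-\mu s(N-s)}\prod_iy_i^{-x_i(m_i-x_i)}$. The global layer joins two pieces $D,D'$ with probability $1-e^{-\mu|D||D'|}$, independently over pairs of pieces. Put $h_i(x)=x(m_i-x)+\binom x2$. In (E2) we obtain
\begin{align}
\Prob(I=A)=\frac sN\,e^{-\mu s(N-s)}\prod_iy_i^{-h_i(x_i)}\sum_{\pi\in\Pi(A)}\Gamma\bigl((|D|)_{D\in\pi}\bigr)\prod_{D\in\pi}\gamma_{y_{i(D)}}(|D|).
\label{law}
\end{align}
In (E3), define $k_0>0$ by $e^{-\mu k_0}=1-\varepsilon$. A piece $D$ contains a seed with probability $1-e^{-\mu k_0|D|}$, so the seeds act as one more vertex, of weight $k_0$. Equation \ref{law} therefore holds in (E3) with $s/N$ replaced by $(1-\varepsilon)^{N-s}$ and with $k_0$ added to the arguments of $\Gamma$.

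\subsection*{A.2 Log-convexity of the local weights}

The next lemma combines the breadth-first enumeration of connected graphs (see \cite{hs}) with a standard total positivity argument \cite{karlin}. It can also be deduced from Thorin's work on the lognormal distribution \cite{thorin}, since the $\gamma_y(k)$ are lognormal cumulants.

\begin{lemma}\label{local}
For $y>1$, the sequence $k\gamma_y(k)$, $k\ge1$, is positive and log-convex.
\end{lemma}

\begin{proof}
Positivity is clear. Explore a connected graph on $\{1,\dots,k\}$ breadth first from vertex 1, adding newly discovered vertices to the queue in order of their labels. At step $j$, let $Q_j$ be the number of vertices waiting behind the current vertex, and let $d_j$ be the number of vertices it discovers. Then $Q_1=Q_k=d_k=0$ and $Q_{j+1}=Q_j+d_j-1\ge0$ for $j<k$.

Given such a sequence, the discovered sets can be chosen in $(k-1)!/\prod_jd_j!$ ways. The discovery edges of step $j$ have weight $(y-1)^{d_j}$. The edges from the current vertex to the $Q_j$ waiting vertices are unconstrained, and they contribute total weight $y^{Q_j}$. No other edges are possible. Hence $\gamma_y(k)=(k-1)!\,R^{k-1}(0,0)$, where $R$ is the matrix on the nonnegative integers given by
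\[
R(Q,Q')=y^Q\,\frac{(y-1)^{Q'-Q+1}}{(Q'-Q+1)!}\quad\text{if }Q'\ge Q-1,\qquad R(Q,Q')=0\quad\text{otherwise}.
\]
Each column of $R$ has finitely many nonzero entries, so all sums below are finite.

The sequence $(y-1)^d/d!$, extended by zero to $d<0$, is log-concave and has no internal zeros. Thus every $2\times2$ minor of $R$ is nonnegative. By the Cauchy--Binet formula the same holds for $R^k$, $k\ge0$. In particular, $R^k(0,0)R^k(Q,Q')\ge R^k(Q,0)R^k(0,Q')$. Multiplying by $R(0,Q)R(Q',0)$ and summing over $Q$ and $Q'$ gives
\[
R^k(0,0)\,R^{k+2}(0,0)\ge R^{k+1}(0,0)^2 .
\]
So $k\gamma_y(k)=k!\,R^{k-1}(0,0)$ is a product of two log-convex sequences.
\end{proof}

\subsection*{A.3 Derivation of the circle representation}

For $L>0$, let $\T=\mathbb R/L\mathbb Z$, with Lebesgue measure of total mass $L$. Write $[z]\in[0,L)$ for the representative of $z\in\T$. For a finite sum of atoms $\nu=\sum_jk_j\delta_{z_j}$ of total mass $L$, define
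\begin{align}
\Phi_\nu(\zeta)=\sum_jk_j[z_j-\zeta],\qquad M(\nu)=\exp\Bigl(-\mu\min_{\zeta\in\T}\Phi_\nu(\zeta)\Bigr).
\end{align}
The function $\Phi_\nu$ is left-continuous and decreases between atoms, so its minimum is attained at an atom. The value $M(\nu)$ does not change when $\nu$ is rotated.

The next lemma uses Sellke's threshold construction \cite{sellke} and the rotation argument of the cycle lemma \cite{dm}. Related encodings of this random graph appear in \cite{aldous,bsw}.

\begin{lemma}\label{circle}
If $k_1,\dots,k_r>0$ have sum $L$, then
\begin{align}
\Gamma(k_1,\dots,k_r)=\frac{\mu^{r-1}k_1\cdots k_r}{L^2}\int_{\T^r}M\Bigl(\sum_jk_j\delta_{z_j}\Bigr)\,dz .
\end{align}
\end{lemma}

\begin{proof}
Fix a root $\rho$ and set $t_\rho=0$. Give each $j\ne\rho$ an independent exponential threshold $t_j$ of rate $\mu k_j$. At first only $\rho$ is reached. Process the reached vertices one at a time, and declare $j$ reached once the total processed weight is at least $t_j$. By memorylessness, processing $l$ reaches each unreached $j$ independently with probability $1-e^{-\mu k_lk_j}$. The process therefore has the same distribution as an exploration of the component of $\rho$. Almost surely, it reaches every vertex if and only if
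\begin{align}
t_j\le\sum_{l:\,t_l<t_j}k_l\qquad\text{for all }j.
\label{park}
\end{align}
This condition forces $t_j<L$ for all $j$.

Substitute $t_j=[z_j-z_\rho]$ and average over $z_\rho\in\T$. With $\nu=\sum_jk_j\delta_{z_j}$ we have $\sum_jk_jt_j=\Phi_\nu(z_\rho)$. Hence
\begin{align}
k_\rho\,\Gamma(k_1,\dots,k_r)=\frac{\mu^{r-1}k_1\cdots k_r}{L}\int_{\Omega_\rho}e^{-\mu\Phi_\nu(z_\rho)}\,dz,
\label{rooted}
\end{align}
where $\Omega_\rho\subseteq\T^r$ is the set on which condition \ref{park} holds. Since $[t_l-t_j]=t_l-t_j+L\mathbf 1\{t_l<t_j\}$,
\[
\Phi_\nu(z_j)-\Phi_\nu(z_\rho)=L\Bigl(\sum_{l:\,t_l<t_j}k_l-t_j\Bigr).
\]
Thus $\Omega_\rho$ is exactly the set on which $z_\rho$ minimizes $\Phi_\nu$, and the integrand in equation \ref{rooted} equals $M(\nu)$. A tie between $z_\rho$ and another $z_j$ requires $t_j$ to equal one of finitely many sums of weights. So the sets $\Omega_\rho$ partition $\T^r$ up to a null set. Summing equation \ref{rooted} over $\rho$ and dividing by $L$ proves the lemma.
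\end{proof}

The reason for using this representation is that $M$ is positive semidefinite in the positions of two unit masses.

\begin{lemma}\label{psd}
Let $L\ge2$, and let $\nu$ be a finite, possibly empty, sum of atoms on $\T$ of total mass $L-2$. Then
\begin{align}
\langle\sigma,\sigma'\rangle_\nu=\iint M(\nu+\delta_z+\delta_{z'})\,\sigma(dz)\,\sigma'(dz')
\end{align}
is a positive semidefinite symmetric bilinear form on finite signed measures on $\T$.
\end{lemma}

\begin{proof}
We compute the kernel explicitly. Write $\nu=\sum_jk_j\delta_{z_j}$ with $z_j\in[0,L)$. For real $\zeta$ and $z$, put
\[
f(\zeta)=\sum_jk_j\Bigl\lceil\frac{\zeta-z_j}L\Bigr\rceil-\zeta,\qquad\eta(z)=-\inf_{\zeta\le z}f(\zeta).
\]
The function $f$ is locally bounded and satisfies $f(\zeta+L)=f(\zeta)-2$. Hence $\eta$ is finite and nondecreasing, and $\eta(z+L)=\eta(z)+2$.

Let $0\le z\le z'<L$. The identity $[z-\zeta]=z-\zeta+L\lceil(\zeta-z)/L\rceil$ gives
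\begin{align}
\Phi_{\nu+\delta_z+\delta_{z'}}(\zeta)=\sum_jk_jz_j+z+z'+LF(\zeta),\qquad F(\zeta)=f(\zeta)+\Bigl\lceil\frac{\zeta-z}L\Bigr\rceil+\Bigl\lceil\frac{\zeta-z'}L\Bigr\rceil .
\label{PhiF}
\end{align}
The function $F$ has period $L$. It equals $f$ on $(z'-L,z]$ and $f+1$ on $(z,z']$. Let $f_1$ and $f_2$ be the infima of $f$ on these two intervals, with $f_2=\infty$ if $z=z'$. Then $\min F=\min(f_1,f_2+1)$. By the definition of $\eta$,
\[
-\eta(z)=\min\bigl(f_1,\;2-\eta(z')\bigr),\qquad1-\eta(z')=\min\bigl(f_2+1,\;1-\eta(z)\bigr).
\]
So $\theta=\min(-\eta(z),1-\eta(z'))$ is the least of the four numbers $f_1$, $f_2+1$, $2-\eta(z')$, and $1-\eta(z)$. The last two are at least $\theta+1$. Therefore $\theta=\min F$. With $d=\eta(z')-\eta(z)\in[0,2]$, this says
\begin{align}
-\min F=\max\bigl(\eta(z),\;\eta(z')-1\bigr)=\tfrac12\bigl(\eta(z)+\eta(z')-1+|1-d|\bigr).
\label{minF}
\end{align}

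Let $J_z$ be the arc $[\eta(z),\eta(z)+1)$ in the circle $\mathbb R/2\mathbb Z$. The length of $J_z\cap J_{z'}$ is $|1-d|$. Equations \ref{PhiF} and \ref{minF} now give
\begin{align}
M(\nu+\delta_z+\delta_{z'})=\beta(z)\,\beta(z')\exp\Bigl(\frac{\mu L}2\,|J_z\cap J_{z'}|\Bigr),
\end{align}
where $\beta(z)$ is a positive constant times $\exp(-\mu z+\mu L\eta(z)/2)$. Both sides are symmetric in $z$ and $z'$, so the identity holds for all $z,z'\in[0,L)$. The function $\beta$ is bounded and measurable there. Expanding the exponential yields
\[
\langle\sigma,\sigma\rangle_\nu=\sum_{r\ge0}\frac{(\mu L/2)^r}{r!}\int_{(\mathbb R/2\mathbb Z)^r}\Bigl(\int\beta(z)\prod_{l=1}^r\mathbf 1\{\xi_l\in J_z\}\,\sigma(dz)\Bigr)^2d\xi\;\ge\;0 .\qedhere
\]
\end{proof}

\subsection*{A.4 Proof of theorem \ref{exchange}}

All three sets in the theorem have size $s=|B|+2$.

\paragraph*{Completed outbreaks} Put $k_0=0$ in (E2), and keep the value of $k_0$ from A.1 in (E3). Let $L=s+k_0$ and $\omega_l(k)=\mu k\gamma_{y_l}(k)$. Insert lemma \ref{circle} into equation \ref{law}. In (E3), rotate the circle so that the atom of weight $k_0$ sits at 0. For every $A$ of size $s$ we obtain
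\begin{align}
\Prob(I=A)&=\kappa\,Z(A)\prod_{l=1}^Ky_l^{-h_l(x_l)},\label{factor}\\
Z(A)&=\sum_{\pi\in\Pi(A)}\;\prod_{D\in\pi}\omega_{i(D)}(|D|)\int_{\T^\pi}M\Bigl(k_0\delta_0+\sum_{D\in\pi}|D|\,\delta_{z_D}\Bigr)dz,
\end{align}
where $\kappa>0$ is the same for all such $A$. Each $h_l$ has second difference $-1$. The product in equation \ref{factor} therefore contributes the factor $y_iy_j\ge1$ to the ratio of the left side of equation \ref{mult} to its right side. It remains to prove
\begin{align}
Z(B+u+u')\,Z(B+w+w')\ge Z(B+u+w)^2 .
\label{Zineq}
\end{align}

Consider a partition $\pi\in\Pi(B)$ together with positions $(z_D)_{D\in\pi}$. If $B$ is empty, $\pi$ is the empty partition. Let $\Lambda$ be the measure on these configurations with density $\prod_{D\in\pi}\omega_{i(D)}(|D|)$. For each configuration, define
\[
\nu=k_0\delta_0+\sum_{D\in\pi}|D|\,\delta_{z_D},\qquad
\sigma_l=\omega_l(1)\,dz+\sum_{D\in\pi,\;D\subseteq C_l}\frac{\omega_l(|D|+1)}{\omega_l(|D|)}\,\delta_{z_D}\quad(l=i,j).
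\]
The mass of $\nu$ is $L-2$. The measure $\sigma_l$ lists the ways to add one node of $C_l$: it forms a new piece at some position, or it joins an existing piece in $C_l$.

Every partition in $\Pi(B+u+w)$ arises in exactly one way by adding $u$ and $w$ to a partition in $\Pi(B)$. These two nodes cannot share a piece. Hence
\begin{align}
Z(B+u+w)=\int\langle\sigma_i,\sigma_j\rangle_\nu\,d\Lambda .
\label{cross}
\end{align}
When we add $u$ and $u'$ instead, there are three cases.

\textit{Case 1:} They lie in different pieces, each of which may be new or old. These partitions contribute exactly the terms of $\langle\sigma_i,\sigma_i\rangle_\nu$ in which the two factors do not select the same old piece.

\textit{Case 2:} They join the same old piece, of size $k$. Its weight is multiplied by $\omega_i(k+2)/\omega_i(k)$. The corresponding term of $\langle\sigma_i,\sigma_i\rangle_\nu$ has the same value of $M$ and the factor $(\omega_i(k+1)/\omega_i(k))^2$, which is no larger by lemma \ref{local}.

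\textit{Case 3:} They form a new piece $\{u,u'\}$. This contributes a further nonnegative term.

The same cases apply to $w$ and $w'$. Therefore
\begin{align}
Z(B+u+u')\ge\int\langle\sigma_i,\sigma_i\rangle_\nu\,d\Lambda,\qquad Z(B+w+w')\ge\int\langle\sigma_j,\sigma_j\rangle_\nu\,d\Lambda .
\label{diag}
\end{align}
By lemma \ref{psd}, $\langle\sigma_i,\sigma_j\rangle_\nu\le\langle\sigma_i,\sigma_i\rangle_\nu^{1/2}\langle\sigma_j,\sigma_j\rangle_\nu^{1/2}$. Integrate this and apply the Cauchy--Schwarz inequality for $\Lambda$. Together with equations \ref{cross} and \ref{diag}, this proves equation \ref{Zineq}, and hence equation \ref{mult}. Equation \ref{add} follows from the inequality of arithmetic and geometric means.

\paragraph*{First generation} Summing over the location of the seed gives, for $|A|=s$,
\[
\Prob(I=A)=\frac1N\sum_{l=1}^Kx_l\,a_l^{x_l-1}(1-a_l)^{m_l-x_l}\,b^{s-x_l}(1-b)^{N-m_l-s+x_l}=\sum_{l=1}^K\kappa_l\,x_l\,\lambda_l^{x_l}.
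\]
Here $\lambda_l=a_l(1-b)/[b(1-a_l)]\ge1$, and $\kappa_l>0$ is the same for all $A$ of size $s$. The left side of equation \ref{add} minus its right side is the sum of a second difference of $\kappa_ix\lambda_i^x$ and a second difference of $\kappa_jx\lambda_j^x$. Both functions are convex on $x\ge0$, so the sum is nonnegative. \qed

\subsection*{A.5 Proof of theorem \ref{forest} and corollary \ref{sizes}}

Let $X_u=\mathbf 1\{u\in I\}$, and take $u,u',w,w'$ as in theorem \ref{exchange}. If $W\ge0$ is any function of $I\setminus\{u,u',w,w'\}$ and $|I|$, then
\begin{align}
\E\bigl[W\,(X_u-X_w)(X_{u'}-X_{w'})\bigr]\ge0 .
\label{four}
\end{align}
To see this, fix $B=I\setminus\{u,u',w,w'\}$. The product of the two differences equals $1$ when $I$ is $B+u+u'$ or $B+w+w'$. It equals $-1$ when $I$ is $B+u+w'$ or $B+u'+w$, and it vanishes otherwise. The value of $W$ is the same on these four sets. The distribution of $I$ is invariant under permutations within communities, so the last two sets both have probability $\Prob(I=B+u+w)$. Equation \ref{add} then shows that each $B$ contributes a nonnegative amount.

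Since $W$ may include the factor $\mathbf 1\{|I|=s\}$, everything below also holds conditionally on $|I|=s$.

\paragraph*{One group} The \emph{profile} of a set $P$ is the vector $x=(|P\cap C_i|)_{i\le K}$. For a concave cost $c$, the expectation $\E\,c(|I\cap P|)$ depends only on the profile. Call it $\bar c(x)$, and let $e_i$ denote the unit vectors. We claim that if $i\ne j$, $0<x_i<m_i$, and $0<x_j<m_j$, then
\begin{align}
\bar c(x+e_i-e_j)+\bar c(x-e_i+e_j)-2\bar c(x)\le0 .
\label{concave}
\end{align}
Choose a set $S$ with profile $x-e_i-e_j$, and distinct nodes $u,u'\in C_i\setminus S$ and $w,w'\in C_j\setminus S$. Put $Y=|I\cap S|$, and let $\Delta$ be the forward difference. For $X,X'\in\{0,1\}$,
\[
c(Y+X+X')=c(Y)+(X+X')\,\Delta c(Y)+XX'\,\Delta^2c(Y).
\]
Apply this to the sets $S+u+u'$, $S+w+w'$, $S+u+w'$, and $S+u'+w$. The constant and linear terms cancel, so the left side of equation \ref{concave} equals
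\begin{align}
\E\bigl[\Delta^2c(Y)\,(X_u-X_w)(X_{u'}-X_{w'})\bigr].
\label{second}
\end{align}
This is at most zero by equation \ref{four} with $W=-\Delta^2c(Y)$.

\paragraph*{All groups} The expected cost of a grouping depends only on its table $x_{i\ell}=|C_i\cap P_\ell|$. Every nonnegative integer table with row sums $m_i$ and column sums $n_\ell$ comes from a grouping. Among the optimal tables, choose one that maximizes $\sum x_{i\ell}^2$.

Suppose its incidence graph contains a cycle. Add $+1$ and $-1$ alternately to the entries along the cycle to form a table $x^+$, and use the opposite signs to form $x^-$. Both tables are nonnegative and have the required sums. Each community on the cycle meets at least two groups, so every entry on the cycle satisfies $0<x_{i\ell}<m_i$. Equation \ref{concave} therefore applies to each group on the cycle. It shows that the average cost of $x^+$ and $x^-$ is at most the cost of $x$, so both are optimal. One of them has a larger sum of squares than $x$, which is a contradiction.

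The incidence graph is thus a forest. It has at most $K+g-1$ edges and every group has degree at least one, so at most $K-1$ groups have degree two or more.

\paragraph*{Divisibility} If the incidence graph is a forest and $d$ divides every row and column sum, then $d$ divides every entry. Indeed, the single nonzero entry at a leaf equals that leaf's row or column sum. We can set this entry to zero and continue by induction. With $d=n$, every group lies in one community. All such groupings have the same table up to the order of the columns, which proves (a). With $d=m$, every community lies in one group, which proves (b). \qed

\paragraph*{Proof of corollary \ref{sizes}} Among the profiles of total size $k$ with the least expected number of tests, choose one that maximizes $\sum x_i^2$. By equation \ref{concave}, at most one of its coordinates lies strictly between $0$ and $m$. By symmetry between communities, its cost is $t_k$. Every grouping $\cP$ therefore costs at least $\sum_{P\in\cP}t_{|P|}\ge N\min_kt_k/k$. Under assumption \ref{ass}, network grouping costs exactly $Nt_n/n$. \qed

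\subsection*{A.6 Proof of theorem \ref{main}}

Write $a=p\alpha$ and $b=q\alpha$.

\paragraph*{Optimality} Apply theorem \ref{forest} with the concave cost $c(k)=1+n\mathbf 1\{k\ge1\}$. Under assumption \ref{ass}, part (a) or part (b) of that theorem shows that some network grouping is optimal. By symmetry all of them are. This proves equation \ref{opt} and its conditional version.

\paragraph*{Uniqueness} Suppose $b<a<1$. Let $\iota=(1-a)^{m-1}(1-b)^{N-m}>0$ be the probability that a given node belongs to no open pair. Consider a pair of nodes that is open with probability $t\in\{a,b\}$. The probability that $I$ is exactly this pair is
\[
\frac{2\iota}N\,\frac t{1-t},\qquad\frac{2\iota^2}N\,\frac t{(1-t)^2},\qquad(1-\varepsilon)^{N-2}\iota^2\,\frac{\varepsilon^2+2\varepsilon(1-\varepsilon)t}{(1-t)^2}
\]
in (E1), (E2), and (E3), respectively. Each expression is strictly increasing in $t$, so equation \ref{add} is strict for $B=\emptyset$. Since $\Delta^2c(0)=-n<0$, expression \ref{second} is negative, and equation \ref{concave} is strict.

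If $\cP$ is not a network grouping, the divisibility argument in A.5 shows that its incidence graph contains a cycle. One of the tables $x^+$ and $x^-$ is then strictly cheaper. This completes part (a).

\paragraph*{Lower bound} In (E1) and (E2) the set $I$ is nonempty, so $nG\ge\max(n,|I|)$. Taking expectations gives $\E[T_{\cP}]\ge T_{LB}$ for every $\cP$.

\paragraph*{Upper bound} Condition on the seed. Let $\tau_1$ be the infection probability of another node in the seed's community, and let $\tau_2$ be that of a node outside it. We first check that $\tau_1\ge\tau_2$. In (E1) this is $a\ge b$. In (E2) it is a comparison of connection probabilities, of the kind studied for the bunkbed problem \cite{vhl,richt}, and we can read it off from equation \ref{four}. A nonempty set $A$ is an open component with probability $(N/|A|)\Prob(I=A)$. Two nodes $u,w$ are therefore connected with probability $\E[(N/|I|)X_uX_w]$, and
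\[
2(\tau_1-\tau_2)=\E\Bigl[\frac N{|I|}\,(X_u-X_w)(X_{u'}-X_{w'})\Bigr]\ge0 .
\]
Since $(N-1)v=(m-1)\tau_1+(N-m)\tau_2$, it follows that $\tau_2\le v\le\tau_1$.

If $n=N$, then $\E[T_{NG}]=\E[T_D]=N+1$. Suppose $n<N$. In a network grouping, all members of a group $P$ that does not contain the seed have the same infection probability $\tau_P\in\{\tau_1,\tau_2\}$. The average of $\tau_P$ over these $N/n-1$ groups is at most $v$. If $m$ divides $n$, this is because every $\tau_P$ equals $\tau_2$. If $n$ divides $m$, it is because the $n-1$ non-seed nodes left out of the average have probability $\tau_1\ge v$.

Harris's inequality \cite{harris} states that decreasing events of independent edges are positively correlated. So $P$ is negative with probability at least $(1-\tau_P)^n$. By Jensen's inequality, the average of these numbers is at least $(1-v)^n$. Comparing with equation \ref{TD} gives $\E[T_{NG}]\le\E[T_D]$, which completes part (b).

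\paragraph*{Distribution in the first generation} We use the pairwise comparison of Bernoulli variables due to Pledger and Proschan \cite{pp}. Condition on the seed in (E1). The other $N/n-1$ groups are negative independently. A group with $x$ members from the seed's community is negative with probability $\phi(x)=(1-a)^x(1-b)^{n-x}$, which is nonincreasing and convex in $x$.

If $m$ divides $n$, network grouping has $x=0$ for all these groups, and the claim follows. If $n$ divides $m$, the values of $x$ under $\cP$ lie in $[0,n]$ and sum to at least $m-n$. Lower them until the sum is $m-n$, which can only raise the probabilities $\phi(x)$. Then, while two groups have values $0<x\le x'<n$, replace these by $x-1$ and $x'+1$. This preserves $\phi(x)\phi(x')$ and does not decrease $\phi(x)+\phi(x')$. So the probability that both groups are negative is unchanged, and the probability that at least one is negative does not decrease.

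Each step makes the number of negative groups stochastically larger. Each replacement increases the sum of squares of the values, so the process ends. At the end, $m/n-1$ values equal $n$ and the rest are zero, as under network grouping. This proves part (c). \qed

\subsection*{A.7 Failure of equation \ref{add} after two generations}

Take three identical communities of size five, and stop (E2) after two generations. Let $A$ have profile $(x_1,x_2,x_3)$ with every $x_i\ge2$. Let $b\to0$ and then $a\to0$. The leading term of $\Prob(I=A)$ is $b^2a^{|A|-3}/N$ times the number of rooted spanning trees of $A$ that have height at most two and exactly two edges between communities.

In such a tree, each of the two communities without the root contributes a star whose center is adjacent to the root. The numbers of rooted labeled trees of height at most two on $2,3,4,5$ vertices are $2,9,40,205$. For profile $(3,3,5)$ the count is $9\cdot15+9\cdot15+205\cdot9=2115$. For each of $(4,2,5)$ and $(2,4,5)$ it is $40\cdot10+2\cdot20+205\cdot8=2080$. So equation \ref{add} fails for suitable $0<b<a$. This example does not show that network grouping is suboptimal after two generations, and that question remains open.

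\end{document}
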